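\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\s}{\sigma}
\newcommand{\pa}{\partial}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{\bf Waves along a Ray That No Billiard Trajectory Follows, and
Failure of Finite Codimensional Controllability in a Smooth Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every $n\ge2$ we construct a bounded $C^\infty$ domain in $\R^n$ and a
periodic generalized ray $\gamma$ with two properties. Every billiard
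trajectory, that is, every ray with finitely many reflections, leaves a fixed
neighborhood of $\gamma$ within a fixed time. Yet a sequence of Dirichlet waves
carries asymptotically all of its energy along $\gamma$ on every bounded time
interval. Hence the geometric control condition, imposed on billiard
trajectories only, does not imply finite codimensional exact controllability.
In this domain the failure holds for every control time and every bounded
potential, and it survives when the control region is enlarged to the
complement of an arbitrarily thin neighborhood of $\gamma$. Pontryagin's
maximum principle also fails there for a minimal norm problem with fixed
endpoints. The boundary has contact of infinite order with a tangent line,
which cannot be avoided.
\end{abstract}

\noindent{\bf Key Words.} Finite codimensional controllability, wave equation,
geometric control condition, generalized ray, billiard trajectory.

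\medskip
\noindent{\bf AMS subject classifications.} 93B05, 93B07, 35L05, 35A18, 49K20.

\section{Introduction}

The control theory of waves rests on the principle that energy at high
frequency travels along rays. A region which catches every ray controls the
wave equation (\cite{BLR}), and this condition is essentially necessary when the
boundary has only finite order contact with its tangents (\cite{BG}). Near a
boundary the word ``ray'' has two meanings. The elementary one is a billiard
trajectory, a polygon that obeys the law of reflection. The other is a
generalized ray in the sense of Melrose and Sj\"ostrand (\cite{MS}), which may
also glide along the boundary or be reflected infinitely often in a finite time.
The theorem of \cite{BLR} uses the second meaning.

Liu, L\"u and Zhang \cite{LLZ} introduced finite codimensional exact
controllability in order to obtain nontrivial multipliers in optimal control
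problems with endpoint constraints. They showed that it is equivalent to a
G{\aa}rding type inequality, that is, to observability up to a compact term. For
waves it is therefore a purely high frequency property, and they relate it to
the geometric control condition in an arbitrary $C^\infty$ domain. Their
definition of this condition \cite[Definition 6.1]{LLZ} involves billiard
trajectories only, and so does their necessity result
\cite[Proposition 6.3]{LLZ}. Their sufficiency result
\cite[Proposition 6.2]{LLZ} invokes the theorem of Bardos, Lebeau and Rauch.
This suggests a question.

\begin{quote}
\em Suppose that $\omega$ meets every billiard trajectory of length $T_0$. Is the
wave equation finite codimensional exactly controllable, at least from any
neighborhood of $\overline\omega$ and in a sufficiently long time?
\end{quote}

The neighborhood is there to discard borderline effects of rays that touch
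$\overline\omega$ without entering $\omega$. What remains is whether billiard
trajectories and their limits account for all the paths of wave energy.

The answer is yes if no line has contact of infinite order with the boundary,
for instance if the boundary is analytic. In that case a generalized ray is
determined by its initial point and direction and is a limit of billiard
trajectories (see \cite{MS} and \cite[Section 24.3]{H}), so \cite{BLR} applies.
In a general smooth domain, rays can branch, as Taylor showed (\cite{T},
\cite[Example 24.3.11]{H}). Branching alone does not answer the question, since
each branch may still be a limit of billiard trajectories. The constructions of
concentrated waves that we know of, such as Gaussian beams (\cite{R}) and their
limits, all follow rays of that kind.

The purpose of this paper is to show that the answer is no, already for a simply
connected planar domain. We construct a periodic generalized ray which carries
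waves for arbitrarily long times, although no billiard trajectory stays close to
it beyond a fixed time (Theorems \ref{t1} and \ref{t2}).

The construction has three ingredients. First, a chain of ever smaller
hyperbolic mirrors focuses a pencil of rays into one boundary point. A nearby ray
which is not in the pencil drops out of the chain after finitely many steps.
Second, each mirror is surrounded by fine teeth, which send such a ray away
unless it strikes the rounded corner of a tooth. The corners are placed so that a
trajectory cannot escape this fate both in its future and in its past. Third, for
each mirror there is a frequency at which a wave spreads over many teeth by
diffraction and does not feel them. It is reflected by their mean profile, in a
direction in which the faces of the teeth send no ray.

Several ideas are borrowed. Reflections accumulating at a flat point come from
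\cite{T}. Focusing by confocal conics is the principle of the Cassegrain
telescope. That a rough wall acts as a mirror at grazing incidence is Rayleigh's
roughness criterion (see \cite{BS}); Lemma \ref{trace} supplies the estimate we
need. Structures which accumulate at a point, each tuned to one frequency, were
used by Castro and Zuazua \cite{CZ} to destroy observability with H\"older
coefficients.

Among recent works, \cite{BDL} proves observability for $C^1$ metrics, where rays
branch, under a condition on all generalized rays. Conditions on the almost
everywhere defined billiard flow appear in \cite{NX}, in the study of
observation from space-time sets. In \cite{LLZZ}, observability is destroyed
under the full geometric control condition by a time dependent potential. There
the G{\aa}rding type inequality remains true and the defect is finite
dimensional. Here no potential is needed and the inequality itself fails.

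Section 2 contains the definitions and the main results. The domain is built in
Section 3. Sections 4 and 5 treat billiard trajectories and waves, respectively.
Section 6 completes the proofs and gives the application to optimal control. A
computation with conics is left to the Appendix.

\section{Notations, notions and the main results}

Let $\Omega\subset\R^n$ be a bounded domain with $C^\infty$ boundary, let
$\omega\subset\Omega$ be open and nonempty, and put $Q=\Omega\times(0,T)$ and
$\Box=\pa_t^2-\Delta$. For $a\in L^\infty(Q)$ and $u\in L^2(Q)$, consider
\begin{equation}\label{sys}
\Box y+ay=\chi_\omega u\ \text{ in }Q,\qquad y|_{\pa\Omega}=0,\qquad
y(0)=y_t(0)=0 .
\end{equation}
This system is \emph{finite codimensional exactly controllable} if the range of
$\mathbb L:u\mapsto(y(T),y_t(T))$ has finite codimension in
$H_0^1(\Omega)\times L^2(\Omega)$.

\begin{lemma}[{\cite[Theorems 3.2 and 3.3]{LLZ}}]\label{gar}
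The system \eqref{sys} is finite codimensional exactly controllable if and only
if there are $C>0$ and a compact operator $K$ from $L^2\times H^{-1}$ to a Banach
space such that every solution of $\Box\phi+a\phi=0$, $\phi|_{\pa\Omega}=0$,
satisfies
\begin{equation}\label{garding}
\|(\phi,\phi_t)(T)\|_{L^2\times H^{-1}}\le
C\big(\|\phi\|_{L^2(\omega\times(0,T))}+\|K(\phi,\phi_t)(T)\|\big).
\end{equation}
\end{lemma}

\begin{definition}
A \emph{billiard trajectory of length $T$} is a unit speed polygonal path
$x:[0,T]\to\overline\Omega$ with endpoints in $\Omega$ and finitely many
vertices, each of which lies on $\pa\Omega$ and obeys the law of reflection.
Tangential contacts are allowed. They do not change the velocity and are not
counted as reflections.
\end{definition}

These are the rays of \cite[Definition 6.1]{LLZ}. We reserve the term
\emph{generalized ray} for the projection of a generalized bicharacteristic
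(\cite[Definition 24.3.7]{H}). The \emph{energy} of $\varphi$ is
$E(\varphi)=\int_\Omega(|\varphi_t|^2+|\nabla\varphi|^2)\,dx$.

\begin{theorem}\label{t1}
For every $n\ge2$ there are a bounded domain $\Omega\subset\R^n$ with $C^\infty$
boundary, a periodic generalized ray $\gamma:\R\to\overline\Omega$ and
$T_0,\delta_0>0$ such that, with
$\omega_\delta=\{x\in\Omega\mid\dist(x,\gamma(\R))>\delta\}$, the following two
assertions hold.

\smallskip\noindent{\bf(1)} Every billiard trajectory of length at least $T_0$
meets $\omega_{\delta_0}$.

\smallskip\noindent{\bf(2)} There are real solutions $\varphi_k$ of
$\Box\varphi_k=0$ in $\Omega\times\R$, with $\varphi_k|_{\pa\Omega}=0$ and
$E(\varphi_k)=1$, such that for all $T,\delta>0$,
$$
\lim_{k\to\infty}\ \sup_{|t|\le T}\int_{\{x\in\Omega\,:\,|x-\gamma(t)|>\delta\}}
\big(|\pa_t\varphi_k|^2+|\nabla\varphi_k|^2\big)\,dx=0 .
$$
\end{theorem}

\begin{theorem}\label{t2}
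Let $\Omega$ be the domain of Theorem \ref{t1}, and let $\omega=\omega_\delta$
with $0<\delta\le\delta_0$.

\smallskip\noindent{\bf(1)} For every $T>0$ and every $a\in L^\infty(Q)$, the
system \eqref{sys} is not finite codimensional exactly controllable.

\smallskip\noindent{\bf(2)} Let $a=0$ and let $T$ be large. There is a reachable
target whose control $\bar u$ of minimal $L^2$ norm satisfies no maximum
principle: if $\psi^0\in\R$, if $\psi$ is a Dirichlet wave with data in
$L^2\times H^{-1}$, and if $\psi^0\bar u+\chi_\omega\psi=0$, then
$(\psi^0,\psi)=(0,0)$.
\end{theorem}

\begin{remark}
For $T\ge T_0$ the triple $(\Omega,\omega_\delta,T)$ satisfies the condition in
\cite[Definition 6.1]{LLZ}. So \cite[Proposition 6.2]{LLZ} has to be read with the
condition of \cite{BLR} on all generalized rays, which is what its proof uses. By
Theorem \ref{t2}, a margin in $\omega$ or in $T$ does not make up the difference.
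\end{remark}

\section{Construction of the domain}

Until Section 6 we take $n=2$. Fix an even $\beta\in C_0^\infty(-1,1)$ with
$0\le\beta\le1$ and $\beta=1$ on $[-\frac12,\frac12]$. For large integers $j$, set
\begin{gather*}
\ell_j=2^{-j},\qquad \e_j=e^{-j^2},\qquad \s_j=e^{-4j^3},\qquad
\eta_j=\s_{j+1}\ell_{j+1},\\
w_j=\s_j\e_j^{19},\qquad r_j=\ell_jw_{j+1}/w_j,\qquad m_j=\e_j^{18}r_j .
\end{gather*}
At the $j$-th mirror, $\s_j$ will be the order of the slopes, $w_j$ the width of
the arriving pencil, $r_j$ the distance to its focus, and $m_j$ the size of a
tooth.

We write $A\lesssim B$ if $|A|\le e^{Cj}B$ with $C$ independent of $j$, and
$A\approx B$ if both $A\lesssim B$ and $B\lesssim A$. Thus
\begin{equation}\label{scales}
\ell_j\approx1,\qquad \e_{j+1}\approx\e_j,\qquad
\s_{j+1}/\s_j\approx r_j\approx\e_j^{12},\qquad m_j\approx\e_j^{30},
\end{equation}
and $\s_j$ decays faster than any power of $\e_j$. The symbol $o(1)$ refers to
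$j\to\infty$ and is uniform in all other variables. Only indices $j\ge N$ will
carry mirrors. The integer $N$ is fixed so large that the finitely many smallness
requirements on $o(1)$ terms in this section and in Lemma \ref{sort} hold for all
$j\ge N$. Those terms do not depend on $N$.

\subsection{The conics}

Put $p_j=\ell_j+8\eta_j/\s_j=(1+o(1))\ell_j$ and $P_j=(-p_j,8\eta_j)$. The line
$P_{j-1}P_j$ has slope $-(8+o(1))\s_j$. Let $F_j$ be its point with abscissa
$-p_j+r_j$. Let $M_j$ be the line $x_2=2\s_j(x_1-\ell_j)$, and let $e_j$ be the
unit vector with polar angle
$$2\sum_{i\ge j}(-1)^{i-j}\arctan(2\s_i)=(4+o(1))\s_j .$$
Reflection in $M_j$ takes $e_{j+1}$ to $e_j$. Consider the following level curves
through $P_j$:
$$
H_j:\ |x-F_{j+1}|-|x-F_j|=\text{const},\qquad
\Pi_j:\ |x-P_{j-1}|-e_j\cdot(x-P_{j-1})=\text{const}.
$$
The hyperbola $H_j$ reflects rays aimed at $F_j$ into rays aimed at $F_{j+1}$. The
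parabola $\Pi_j$ reflects rays coming from $P_{j-1}$ into the direction $e_j$. Near
$P_j$ we write these curves as graphs $x_2=H_j(z)$ and $x_2=\Pi_j(z)$, where
$z=x_1+p_j$.

A line near $P_{j-1}P_j$ is determined by its heights $Y$ above $P_{j-1}$ and $L$
above $F_j$. Its \emph{$j$-th coordinates} are
$$U=Y/(\s_j\ell_j),\qquad V=L/(\s_jr_j).$$
The next lemma is proved in the Appendix.

\begin{lemma}\label{conic}
{\bf(1)} In the variables $x=P_j+(r_js,\s_jr_jv)$, the curve $H_j$ is the graph of
a function which is holomorphic in $|s|<\frac12$ and tends uniformly to
$8(\sqrt{1-s}-1)$. In the variables $x=P_j+(\ell_js,\s_j\ell_jv)$, the same is true
of $\Pi_j$, with limit $12+4s-12\sqrt{1+s}$.

\smallskip\noindent{\bf(2)} Reflection in $H_j$ takes the line with $j$-th
coordinates $(U,V)$ to the line with $(j+1)$-th coordinates
$$
\mathcal T_j(U,V)=\big(\kappa_j\alpha_j(U,V),\ \Lambda_jV\mu_j(U,V)\big),\qquad
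\kappa_j=2(\e_{j+1}/\e_j)^{19},\quad \Lambda_j\approx\e_j^{-24}.
$$
On a fixed complex bidisc about $0$, the functions $\alpha_j,\mu_j$ are holomorphic
and uniformly bounded together with their first derivatives. There
$\alpha_j(0,0)=0$, $\frac12\le|\pa_U\alpha_j|\le2$ and $|\mu_j+\frac12|\le\frac14$.

\smallskip\noindent{\bf(3)} There are functions $\zeta_j$, holomorphic in
$|z|<c\ell_j$ and real for real $z$, with $\zeta_j(0)=0$, $\zeta_j'(0)=1$ and
$|\zeta_j|\le C\ell_j$, which have the following property. Let the line
$\mathcal T_{j-1}(U,\s_jW/\s_{j-1})$ meet $\Pi_j$ at $z$, and put
$Z_j(U,W)=\zeta_j(z)$. Then $Z_j$ is holomorphic and bounded by $1$ on a fixed
bidisc about $0$, and $Z_j(0,W)$ is linear in $W$.
\end{lemma}

In particular, the slopes of $H_j$ and $\Pi_j$ at $P_j$ are $-(4+o(1))\s_j$ and
$-(2+o(1))\s_j$. Call a real line \emph{$j$-admissible} if
$|Y|+|L|\le\e_j^2\s_j$. Such a line has slope $-(8+o(1))\s_j$, and its height above
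$P_j$ is $(1+o(1))L+(1+o(1))r_jY/\ell_j$. Hence it meets $\Pi_j$ at
\begin{equation}\label{hit}
z=r_j\big[(\tfrac16+o(1))V+(\tfrac16+o(1))U\big].
\end{equation}

\subsection{The boundary and the ray}

\noindent{\bf 1) The teeth.} Let $q_j=\lceil\e_j^{-23}\rceil$. Consider the
continuous piecewise linear function which equals $-2s$ on $[-3,6]$ and has its
corners at $6+18i$ and $-3-18i$ for $0\le i\le2q_j$. Going outwards from $[-3,6]$ on
either side, its slopes are $1,-1,1,\dots,1$. Let $\Theta_j$ be its convolution with
a fixed even mollifier supported in $[-\frac1{10},\frac1{10}]$. Between the extreme
corners, $|\Theta_j|\le12$. Before smoothing, the increasing map
$s\mapsto s+\Theta_j(s)/6$ sends the corners to a set
\begin{equation}\label{corners}
\mathcal C_j\subset\big(\{4,25\}+36\mathbb N_0\big)\cup
\big(\{-2,-23\}-36\mathbb N_0\big),\qquad
\max_{\tau\in\mathcal C_j}|\tau|\approx\e_j^{-23}.
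\end{equation}
Note that $\dist(\mathcal C_j,-\mathcal C_j)\ge2$.

Take $\chi\in C_0^\infty(-\frac52,\frac{11}2)$ with $\chi=1$ on $[-2,5]$. For
$|z|\le\e_j$, put
$$
g_j(z)=\chi(z/m_j)H_j(z)+\big(1-\chi(z/m_j)\big)
\big[\Pi_j(z)+\s_jm_j\Theta_j\big(\zeta_j(z)/m_j\big)\big].
$$
On the support of $\chi(z/m_j)$, the two graphs being joined pass through $P_j$ and
have slope $-(4+o(1))\s_j$. The teeth extend to a distance $\approx\e_j^7$ on each
side of $P_j$. Beyond them, $g_j'=-(1+o(1))\s_j$.

\medskip\noindent{\bf 2) The floor.} Choose a smooth $\Gamma:\R\to\R$ with
$\frac12\le\Gamma'\le\frac32$, equal to the identity outside $(5,7)\cup(17,19)$, and
such that $\Gamma(s)=c+\frac32(s-c)$ near $c=6$ and near $c=18$. Define
$f=\sum_{j\ge N}(f_j^-+f_j^+)$, where
\begin{align*}
f_j^-(x_1)&=-\s_j(x_1+\ell_j)\,\beta\Big(\frac{10(x_1+\ell_j)}{\ell_j}\Big)
+\beta\Big(\frac z{\e_j}\Big)\big[g_j(z)+\s_j(x_1+\ell_j)\big],\\
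f_j^+(x_1)&=\eta_j\,\Gamma\Big(\frac{2\s_j(x_1-\ell_j)}{\eta_j}\Big)
\beta\Big(\frac{10(x_1-\ell_j)}{\ell_j}\Big).
\end{align*}
The terms have disjoint supports, and their derivatives of order $l$ are
$O(\s_j\e_j^{-31l})$. So $f$ is $C^\infty$ and vanishes to infinite order at $0$.

We call the graph of $f$ over $|x_1|\le\frac32\ell_N$ the \emph{floor}, and its part
over $|x_1\mp\ell_j|\le\ell_j/20$ the \emph{ramp} $R_j^\pm$. The bracket in $f_j^-$
vanishes at $z=0$ and is $o(\s_j\e_j)$ for $|z|\le\e_j$. Therefore
\begin{equation}\label{floor}
\begin{aligned}
&-5\s_j\le f'\le-\s_j/2\ \text{ on }R_j^-,\qquad \s_j\le f'\le3\s_j\ \text{ on }R_j^+,\\
&f\le0\ \text{ for }0.55\,\ell_j\le|x_1|\le0.95\,\ell_j\text{ and for }|x_1|\ge1.1\,\ell_N,\\
&f\le2\s_j(|x_1|-\ell_j)\ \text{ for }1.05\,\ell_j\le|x_1|\le1.1\,\ell_j .
\end{aligned}
\end{equation}
For $|z|\le\e_j/2$ and $s=\zeta_j(z)/m_j$ we have, more precisely,
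\begin{equation}\label{teeth}
f=\Pi_j+\s_jm_j\big(\Theta_j(s)+o(1)\big),\qquad
f'=\s_j\big(\Theta_j'(s)-2+o(1)\big).
\end{equation}

\begin{lemma}\label{route}
{\bf(1)} A ray moving to the right along a $j$-admissible line, from $R_{j-1}^-$
if $j>N$ or from the abscissa $-\frac32\ell_N$ if $j=N$, next meets the floor on
$R_j^-$, transversally, with $|z|\le\e_j^2$.

\smallskip\noindent{\bf(2)} Let $j>N$. Suppose a ray leaves $R_j^-$ to the right,
from a point with $|z|\le\e_j$, with slope $(c+o(1))\s_j$, where $c\in\{2,4,6\}$.
Then it is reflected transversally on $R_{j-1}^+,\dots,R_N^+$ and meets the floor
nowhere else. If $c=4$, the floor coincides with $M_{j-1},\dots,M_N$ near these
reflections. If $c=2$ or $c=6$, the final slope is $(6+o(1))\s_N$.
\end{lemma}

\begin{proof}
(1) The slope of the ray is $o(\s_{j-1})$, so it does not return to $R_{j-1}^-$. Its
height is $8\s_j(|x_1|-\ell_j)+o(\s_j\ell_j)$, so by \eqref{floor} it is above the
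floor for $1.05\,\ell_j\le|x_1|\le1.9\,\ell_j$. Over $R_j^-$ its height above the
floor decreases at a rate at least $2\s_j$, and at $z=0$ this height has modulus at
most $\e_j^2\s_j$.

(2) The ray rises while $R_j^-$ descends. Its height is
$c\s_j(x_1+\ell_j)+o(\s_j\ell_j)$. The terms of $f$ with index larger than $j$ are
$o(\s_j\ell_j)$, and $f_j^+\le\s_j\ell_j/5$. By \eqref{floor}, the ray first meets
the floor on $R_{j-1}^+$, at height $(3c+o(1))\eta_{j-1}$. In the same way, a ray
leaving $R_i^+$ from a height $O(\eta_i)$ with slope $(c'+o(1))\s_i$, where
$c'\in\{4,6\}$, is steeper than that ramp. If $i>N$, it next meets the floor on
$R_{i-1}^+$, at height $(c'+o(1))\eta_{i-1}$.

Every ray considered arrives at $R_i^+$ with slope $o(\s_i)$. Near the heights
$4\eta_i$ and $12\eta_i$ the ramp is $M_i$, so the ray leaves with slope
$(4+o(1))\s_i$. Near the heights $6\eta_i$ and $18\eta_i$ the ramp has slope exactly
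$3\s_i$, so the ray leaves with slope $(6+o(1))\s_i$. These pieces are straight, so
the errors do not accumulate, and induction gives the assertion.
\end{proof}

\noindent{\bf 3) The ray and the domain.} Let $\mathcal L_j^0$ be the line through
$(\ell_j,0)$ with direction $e_j$. The mirror image of $\mathcal L_{j+1}^0$ in $M_j$
is parallel to $\mathcal L_j^0$, at distance $O(\eta_j)$. Summing these offsets, we
obtain lines $\mathcal L_j$ parallel to $\mathcal L_j^0$, at distance $O(\eta_j)$,
such that $\mathcal L_j$ is the mirror image of $\mathcal L_{j+1}$ in $M_j$. The
lines $\mathcal L_{j+1}$ and $\mathcal L_j$ meet at a point $P_j'\in R_j^+$ of height
$(4+o(1))\eta_j$. Let $P_{N-1}'$ be the point of $\mathcal L_N$ with abscissa
$2\ell_N$. Let $\gamma:[0,T_*]\to\R^2$ be the unit speed polygonal path
$$P_{N-1},\ P_N,\ P_{N+1},\ \dots,\ 0,\ \dots,\ P_{N+1}',\ P_N',\ P_{N-1}' .$$
By the proof of Lemma \ref{route}, its open segments lie above the graph of $f$.
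Extend $\gamma$ to an even $2T_*$-periodic path.

Let $E_-$ be a short arc through $P_{N-1}$ of the circle centered at $F_N$. Let $E_+$
be a short segment through $P'_{N-1}$ perpendicular to $e_N$. Complete the floor and
the two \emph{end mirrors} $E_\pm$ to a $C^\infty$ Jordan curve. Do this so that the
interior $\Omega$ contains $\{|x_1|\le\frac32\ell_N,\ f(x_1)<x_2\le\ell_N\}$ and the
first and last open segments of $\gamma$.

The path $\gamma$ obeys the law of reflection, transversally, at every vertex. As it
approaches the origin, its position and velocity agree to infinite order with those
of the tangent line there, and the boundary is flat at that point. So $\gamma$ is a
generalized ray, of the same type as in \cite[Example 24.3.11]{H}.

A ray as in Lemma \ref{route}(2) with $c=2$ or $c=6$ crosses $x_1=\frac32\ell_N$ at
height $(3+o(1))\s_N\ell_N$, whereas $\gamma$ does so at height
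$(2+o(1))\s_N\ell_N$. Such a ray meets $\omega_\delta$ for all
$\delta\le\s_N\ell_N/2$. We say that it \emph{escapes}.

\section{Billiard trajectories leave the ray}

Consider a ray leaving $E_-$ along a line close to $P_{N-1}P_N$, with
$|U_N|\le\e_N^{19}$ and $|V_N|\le\e_N^{18}$. As long as it is reflected by
$H_N,H_{N+1},\dots$ in turn, its legs have coordinates
$(U_{j+1},V_{j+1})=\mathcal T_j(U_j,V_j)$. If the line of the $j$-th leg meets $\Pi_j$
at $z$, we put $\tau_j=\zeta_j(z)/m_j$.

\begin{lemma}\label{sort}
Suppose that the ray has been reflected by $H_i$, and that $|V_i|\le20\e_i^{18}$, for
$N\le i<j$. Then its next reflection is on $R_j^-$, and
\begin{equation}\label{UV}
|U_j|\lesssim\e_j^{19}+\e_j^{24}|V_j|,\qquad
\tau_j=(\tfrac16+o(1))\e_j^{-18}V_j+o(1).
\end{equation}
If $-\frac54\le\tau_j\le3$, this reflection is on $H_j$. If $\tau_j\notin[-2,4]$ and
$\dist(\tau_j,\mathcal C_j)\ge\frac12$, the ray escapes.
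\end{lemma}

\begin{proof}
By Lemma \ref{conic}(2), $|V_{i+1}|\approx\e_i^{-24}|V_i|$, so $|V_i|$ is
nondecreasing. Also $|U_{i+1}|\le C\kappa_i(|U_i|+|V_i|)$. For $j>N$, induction gives
$|U_j|\le C^j(\e_j^{19}+|V_{j-1}|)$, which keeps the iterates in the bidisc. This
proves the first estimate. Moreover $|U_j|\lesssim\e_j^{18}$ and
$|V_j|\lesssim\e_j^{-6}$, so the line is $j$-admissible. Lemma \ref{route}(1)
applies, and \eqref{hit} gives the second estimate.

At the point with $\zeta_j(z)/m_j=s$, the height of the line above $\Pi_j$ is
$(6+o(1))\s_jm_j(\tau_j-s)$. Let $s$ be within a bounded distance of a corner. By
\eqref{teeth}, the ray has not yet met the ramp at $s$ if
$s+\Theta_j(s)/6<\tau_j-o(1)$, and it has done so if $s+\Theta_j(s)/6>\tau_j+o(1)$.

On the central face, $s+\Theta_j(s)/6=2s/3$. So if $-\frac54\le\tau_j\le3$, the
reflection occurs where $-2<z/m_j<5$, and there $f=H_j$. In the second case $j>N$ by
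\eqref{UV}, and the reflection occurs outside the central face, at a point $s$ whose
distance from the corners is at least $\frac14$. There $f'=(-2\pm1+o(1))\s_j$. The
reflected slope is $(4\pm2+o(1))\s_j$, so the ray escapes by Lemma \ref{route}(2).
\end{proof}

A trajectory reflected on $E_-$ has two halves, its future and its time reversed
past. They leave the same point of $E_-$ at opposite angles $\pm\theta$ with the
normal.

\begin{lemma}\label{halves}
Let this point be sufficiently close to $P_{N-1}$, and let $|\theta|$ be sufficiently
small. If $\theta=0$, each half has infinitely many reflections within time
$4\ell_N$. If $\theta\ne0$, one of the halves escapes within time $4\ell_N$.
\end{lemma}

\begin{proof}
We mark the two halves by $\pm$ and put $\nu_j=\max_\pm|V_j^\pm|$. By Lemma
\ref{sort}, both halves are reflected by $H_j$ as long as $\nu_j\le6\e_j^{18}$. The
normals of $E_-$ pass through $F_N$. So if $\theta=0$, all $\nu_j$ vanish, which gives
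the first assertion. Otherwise there is a first index $k$ with $\nu_k>6\e_k^{18}$, and
$k\to\infty$ as $\theta\to0$. Write $\e=\e_k$. From now on constants may depend on $N$.

\smallskip\noindent{\bf Step 1.} We show that $\tau_k^++\tau_k^-=o(1)$. Set
$$d_j=|U_j^+-U_j^-|+\big|\log(-V_j^+/V_j^-)\big| .$$
Both $U_N$ and $V_N/\theta$ are smooth functions of the starting point and of
$\theta$, and the second does not vanish. Hence $d_N\le C\nu_N$. Lemma
\ref{conic}(2) gives $d_{j+1}\le C(d_j+\nu_j)$, and so
$$d_{k-1}\lesssim\nu_{k-2}\lesssim\e^{24}\nu_{k-1}\lesssim\e^{42}.$$
Let $W^\pm=\s_{k-1}V_{k-1}^\pm/\s_k$, so that $m_k\tau_k^\pm=Z_k(U_{k-1}^\pm,W^\pm)$.
Put $(U,W)=(U_{k-1}^+,W^+)$. By \eqref{scales} and \eqref{UV},
$|U|\lesssim\e^{19}$ and $|W|\lesssim\e^6$. The point $(U_{k-1}^-,W^-)$ is at distance
$\lesssim\e^{42}$ from $(U,-W)$.

By Lemma \ref{conic}(3), the bounded holomorphic function
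$Z_k(U,W)+Z_k(U,-W)-2Z_k(U,0)$ vanishes for $U=0$. It also vanishes to second order
for $W=0$. By the Schwarz lemma it is $O(|U||W|^2)$. Moreover,
$Z_k(U,0)=O(r_k|U|)$ by \eqref{hit}. Therefore
$$m_k|\tau_k^++\tau_k^-|\lesssim\e^{19}\e^{12}+\e^{12}\e^{19}+\e^{42}\lesssim\e^{31}.$$
Since $m_k\approx\e^{30}$, the claim follows.

\smallskip\noindent{\bf Step 2.} By Step 1, \eqref{UV} and the choice of $k$, we may
assume that $\tau:=\tau_k^+\ge\frac12$.

If $\tau\le3$, the half $+$ is reflected by $H_k$, and
$2\e^{18}\le V_k^+\le20\e^{18}$. Then $|\tau_{k+1}^+|\approx\e^{-24}$, which by
\eqref{corners} is far beyond all the corners. This half escapes at $R^-_{k+1}$.

If $3<\tau\le5$, then $-\tau$ lies outside $[-2,4]$, at distance at least $1$ from
$\mathcal C_k$. If $\tau>5$, the same is true of at least one of $\tau$ and $-\tau$,
because $\dist(\mathcal C_k,-\mathcal C_k)\ge2$. In both cases Step 1 and Lemma
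\ref{sort} show that one half escapes.
\end{proof}

\begin{proposition}\label{p1}
For small $\delta_0>0$, every billiard trajectory in $\Omega$ of length at least
$100\ell_N$ meets $\omega_{\delta_0}$.
\end{proposition}

\begin{proof}
Suppose that $x(\cdot)$ misses $\omega_\delta$, with $\delta$ small. Its endpoints and
its reflection points lie within $\delta$ of $\gamma(\R)$. Hence all its reflections
are on the floor or on $E_\pm$, and it stays in the square $|x_1|,|x_2|\le3\ell_N$.

Consider a time interval with no reflection on $E_\pm$. Each reflection on the floor
adds a positive multiple of $(-f',1)$ to the velocity. Thus $\dot x_2$ is
nondecreasing, and $\dot x_1$ varies by at most $2\sup|f'|\le\frac1{10}$. Either
$|\dot x_1|\ge\frac12$ throughout, with constant sign, or $|\dot x_2|\ge\frac12$
throughout, with at most one change of sign. So the interval has length at most
$24\ell_N$.

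Near its end mirrors $\Omega$ coincides with a disc or a half-plane, and $\gamma$ with
a normal segment. So at a reflection on $E_\pm$ at a time in $[10\ell_N,60\ell_N]$,
the angle with the normal tends to $0$ with $\delta$. By the bound on the variation
of $\dot x_1$, such reflections alternate between $E_-$ and $E_+$. There are at least
two of them, so one is on $E_-$. Both alternatives in Lemma \ref{halves} now give a
contradiction.
\end{proof}

\section{Waves follow the ray}

We first bound the energy radiated by boundary data which travel almost at the speed
of light along an almost flat wall. Put $\pa_\pm=\pa_t\pm\pa_{x_1}$.

\begin{lemma}\label{trace}
There are absolute constants $c,C>0$ with the following property. Let
$0<\vartheta\le1$. Let $\phi$ be a smooth compactly supported solution of
$\Box\phi=0$ in $\{x_2\ge f(x_1),\ t'\le t\le t''\}$ with zero Cauchy data at $t'$,
and assume that $|f'|\le c\vartheta$ on its support. Put
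$G(x_1,t)=\phi(x_1,f(x_1),t)$. Then at every time in $[t',t'']$,
$$
E(\phi)\le C\iint\big(\vartheta^{-3}|\pa_+G|^2+\vartheta|\pa_-G|^2\big)\,dx_1dt .
$$
\end{lemma}

\begin{proof}
We may take $\phi$ real. Set $b_1=\pa_+\phi$, $b_2=\vartheta^2\pa_-\phi$,
$b_3=\vartheta\pa_{x_2}\phi$, and
$$
J_1=b_1^2+b_1b_3+b_3^2,\qquad J_2=\vartheta^{-2}(b_2^2+b_2b_3+b_3^2),\qquad
J_3=b_3^2+b_1b_2+2b_3(b_1+b_2).
$$
Since $\Box=\pa_+\pa_--\pa_{x_2}^2$, differentiation gives
$$0=2(b_1+b_2+b_3)\Box\phi=\pa_-J_1+\pa_+J_2-\vartheta^{-1}\pa_{x_2}J_3 .$$
We integrate over $x_2>f(x_1)$. For small $c$,
$$
\frac d{dt}\int(J_1+J_2)\,dx=-\int_{x_2=f}\big[\vartheta^{-1}J_3+f'(J_2-J_1)\big]dx_1
\le\frac1\vartheta\int_{x_2=f}\big[C(b_1^2+b_2^2)-\tfrac12b_3^2\big]dx_1 .
$$
On the boundary, $|b_1|\le|\pa_+G|+c|b_3|$ and $|b_2|\le\vartheta^2|\pa_-G|+c|b_3|$.
So for small $c$ the right side is at most
$C\vartheta^{-1}\int(|\pa_+G|^2+\vartheta^4|\pa_-G|^2)\,dx_1$. Finally,
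$J_1+J_2\ge\frac12\vartheta^2(|\phi_t|^2+|\nabla\phi|^2)$.
\end{proof}

In the rest of this section $k\to\infty$, the relation $\lesssim$ allows factors
$e^{Ck}$, and $\e=\e_k$, $\s=\s_k$. Define
$$
\lambda=\s^{-2}\e^{-29},\qquad
\Psi(s)=\lambda^{-1}\s^{-1/2}e^{i\lambda s}\beta(s/\s),\qquad
g(\xi)=e^{-\xi^2/2}\beta(\xi/k^2).
$$
Then $\|\Psi^{(l)}\|_{L^2}\le C\lambda^{l-1}$ for $l\le2$, and
$\|\Psi'-i\lambda\Psi\|_{L^2}\le C/(\lambda\s)$.

We use geometric optics to leading order. Consider a pencil of concurrent or parallel
rays, with label $\xi(x)$ and phase $S(x)$, so that $\nabla S$ is the unit tangent of
the rays and $\nabla S\cdot\nabla\xi=0$. Its \emph{pulse} is $A\Psi(S-t)$, where
$A=|\nabla\xi|^{1/2}g(\xi)$. The field $|\nabla\xi|\nabla S$ is a rotated gradient,
hence divergence free. So $2\nabla S\cdot\nabla A+A\Delta S=0$, and
$$\Box\big(A\Psi(\pm S-t)\big)=-(\Delta A)\Psi(\pm S-t).$$
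We say that the pulse has \emph{width} $B$ at time $t$ if $|\nabla\xi|\approx B^{-1}$
and $|\nabla^l\xi|\lesssim B^{-l}$ for $l=2,3$ on its support. Since
$|\nabla\xi|\,dx=d\xi\,dS$, we then have
\begin{equation}\label{res}
\big\|\Box\big(A\Psi(\pm S-t)\big)\big\|_{L^2_x}\lesssim\lambda^{-1}B^{-2}.
\end{equation}
At a transversal reflection we keep $\xi$ and $S$ continuous along the rays. The two
amplitudes then agree on the mirror, because the two pencils meet it at equal angles.
So the incident pulse minus the reflected pulse vanishes on the mirror. Each pulse is
extended by zero outside the region swept by its leg.

\begin{proposition}\label{p2}
Assertion {\bf(2)} of Theorem \ref{t1} holds for the planar domain $\Omega$.
\end{proposition}

\begin{proof}
We build approximate solutions on three consecutive time intervals.

\smallskip\noindent{\bf Step 1. From $E_-$ to $P_{k-1}$.} Take the rays normal to
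$E_-$, labelled by $U_N=\e_N^{19}\e\xi$, and let $S$ be the length travelled from
$E_-$. By Lemma \ref{sort} they are reflected by $H_N,\dots,H_{k-1}$, and on the
$j$-th leg they converge to $F_j$. Let $\Phi_1$ be the alternating sum of their pulses
over the legs $N,\dots,k$, with sign $+$ on the last leg. On the first leg we replace
$\Psi(S-t)$ by $\Psi(S-t)-\Psi(-S-t)$. Put $S_0=S(P_{k-1})$ and $t_1=S_0+\e^{15}$.

For $0\le t\le t_1$, the function $\Phi_1$ is smooth and vanishes on $\pa\Omega$. As
$\re\Psi$ is even, $\re\Phi_1(0)=0$. Also
$\|\re\pa_t\Phi_1(0)\|^2_{L^2}=4\int g^2d\xi\int_0^\infty(\re\Psi')^2dS$ tends to a
positive constant.

By Lemma \ref{conic}(2), $U_j$ is a holomorphic function of $\xi$ for $|\xi|<1/\e$,
with $|U_j'|\approx\e\e_j^{19}$. By Cauchy's estimates,
\begin{equation}\label{dist}
|U_j^{(l)}(\xi)|\lesssim\e^l\e_j^{19}\qquad(|\xi|\le k^2,\ l=2,3).
\end{equation}
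The slope of the line $xF_j$ is an affine function of $U_j$, with coefficient
$-(1+o(1))\s_j$. So at distance $X$ from $F_j$ the pulse has width $\e w_jX$. On the
legs $j<k$ we have $X\ge r_j/2$. On the last leg $X\approx1$, and the pulse spends a
time at most $2\e^{15}$ there. Since $w_{k-1}\approx\s\e^7$ and $w_k=\s\e^{19}$,
\eqref{res} gives
$$
\int_0^{t_1}\|\Box\Phi_1\|_{L^2}\,dt\lesssim
\sum_{j=N}^{k-1}\frac1{\lambda(\e w_j)^2r_j}+\frac{\e^{15}}{\lambda(\e w_k)^2}
\lesssim\e^{29-16-12}+\e^{29+15-40}\lesssim\e .
$$

\noindent{\bf Step 2. Diffraction between $P_{k-1}$ and $P_k$.} Use orthonormal
coordinates $(s,h)$ centered at $P_{k-1}$, with the $s$-axis pointing to $P_k$. The
rays of Step 1 meet $H_{k-1}$ within $6m_{k-1}\approx\e^{30}$ of $P_{k-1}$. So at time
$t_1$ only the last pulse is present, and it is supported in $|s-\e^{15}|\le2\s$. Let
$b$ be the value of $|\nabla\xi|^{-1}$ at $(\e^{15},0)$. Then
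$$b\approx\s\e^{20},\qquad \lambda b^2\approx\e^{11},\qquad (\lambda b)^{-1}\approx\s\e^9 .$$
Set
$$
D(s)=b^2+is/\lambda,\qquad \mathcal G(s,h)=b^{1/2}D^{-1/2}e^{-h^2/(2D)},\qquad
B(s)=|D(s)|/b .
$$
Then $2i\lambda\mathcal G_s+\mathcal G_{hh}=0$,
$|\mathcal G|=B^{-1/2}e^{-h^2/(2B^2)}$, and
$\|\pa_s^l\mathcal G\|_{L^2_h}\le C(\lambda b^2)^{-l}$ for $l\le2$. With
$t_2=S_0+\ell_k/2$, define
$$
\Phi_2=\beta\big(h/(k^2B(s))\big)\,\mathcal G(s,h)\,\Psi(S_0+s-t),\qquad t_1\le t\le t_2 .
$$
On its support, $|h|\le k^2(b+s/(\lambda b))\lesssim\s\e^5s$. So the support lies on
$k$-admissible lines through $P_{k-1}$, and it is inside $\Omega$ by Lemma
\ref{route}(1). Terms of $\Box\Phi_2$ in which the cutoff is differentiated contain the
factor $e^{-k^4/8}$, which is smaller than any power of $\s$. The other terms are the
cutoff times $-2\mathcal G_s(\Psi'-i\lambda\Psi)-\mathcal G_{ss}\Psi$. Hence
$\|\Box\Phi_2\|_{L^2}\lesssim\s$.

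We compare $\Phi_2$ with a pulse at each end of $[t_1,t_2]$. For each function $\Phi$
involved, $(\Phi_t,\Phi_s,\Phi_h)=i\lambda\Phi\cdot(-1,1,0)+o(1)$ in $L^2$. So it is
enough to compare $\lambda\Phi$ in $L^2$.

At $t=t_1$ we have $|D/b^2-1|\lesssim\e^4$. For $\Phi_1$, the estimate \eqref{dist}
shows that $\xi=\pm h/b$ and $|\nabla\xi|=1/b$, with relative errors $\lesssim\e$. Its
phase satisfies $\lambda|S-S_0-s|\lesssim\lambda b^2\approx\e^{11}$. Thus
$E(\Phi_1-\Phi_2)=o(1)$ at $t_1$.

At $t=t_2$ we have $s\approx1$, and
$$
\frac1D=\Big(1+\frac{\lambda^2b^4}{s^2}\Big)^{-1}
\Big(\frac{\lambda^2b^2}{s^2}-\frac{i\lambda}s\Big).
$$
For $|h|\lesssim(\lambda b)^{-1}$ this gives
$$
\mathcal G=(1+o(1))\,e^{-i\pi/4}\,(\lambda b/s)^{1/2}\,e^{-(\lambda bh/s)^2/2}\,
e^{i\lambda h^2/(2s)} .
$$
In this region $\lambda h^4/s^3=o(1)$ and $h^2/s=o(\s)$. So, up to $o(1)$ in energy,
$\Phi_2$ equals $e^{-i\pi/4}$ times the pulse of the pencil
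\begin{equation}\label{div}
S=S_0+|x-P_{k-1}|,\qquad \xi=\lambda b\arctan(h/s).
\end{equation}

\noindent{\bf Step 3. From $P_k$ to $E_+$.} We reflect the pencil \eqref{div} in the
parabola $\Pi_k$, ignoring the teeth. The result is a parallel pencil with direction
$e_k$. By \eqref{floor}, each line of either pencil crosses the true ramp $R_k^-$
exactly once, transversally. We continue the phases and amplitudes along these lines
and cut the pulses off at the true ramp. This happens where $|z|\lesssim\e^9$, well
inside the toothed zone.

By Lemma \ref{route}(2) with $c=4$, the parallel pencil is then reflected by
$M_{k-1},\dots,M_N$. It arrives at $E_+$ with direction exactly $e_N$, so its phase has
a constant value $S_1$ on $E_+$. On this last leg we replace $\Psi(S-t)$ by
$\Psi(S-t)-\Psi(2S_1-S-t)$. Let $\Phi_3$ be $e^{-i\pi/4}$ times the alternating sum of
these pulses, for $t_2\le t\le S_1$.

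Use the variables $x=P_k+(\ell_ks,\s\ell_kv)$ of Lemma \ref{conic}(1). Near the origin,
the function $\xi/(\lambda b\s)$ of the incident pencil converges smoothly to
$\pm[8+(v-8)/(1+s)]$. For the reflected pencil it converges to the function of $v-4s$
which has the same values on the limit parabola. Both limits have nonzero
$v$-derivative. Hence all pulses in $\Phi_3$ have width $B=\s\e^9$, and
$\|\Box\Phi_3\|_{L^2}\lesssim\e^{11}$ by \eqref{res}. Near $P_k$ both pencils satisfy
\begin{equation}\label{aniso}
|A|+\e^9|\pa_{x_1}A|+B|\pa_{x_2}A|\lesssim B^{-1/2},\qquad
\pa_{x_1}S=1+O(\s^2),\qquad \pa_{x_2}S=O(\s).
\end{equation}

\noindent{\bf Step 4. The wave does not feel the teeth.} The function $\Phi_3$ vanishes
on $\pa\Omega$ except on $R_k^-$. There its trace is
$$
G(x_1,t)=e^{-i\pi/4}\big[A^{\rm in}\Psi(S^{\rm in}-t)-A^{\rm out}\Psi(S^{\rm out}-t)\big].
$$
It is supported in intervals of $x_1$ and of $t$ of length $\lesssim\e^9$. The two
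amplitudes and the two phases agree on $\Pi_k$, and $|f-\Pi_k|\le C\s m_k$ on the
support of $G$. By \eqref{aniso}, on the ramp,
$$
\lambda|S^{\rm in}-S^{\rm out}|\le C\lambda\s^2m_k\approx\e,\qquad
|A^{\rm in}-A^{\rm out}|\lesssim\e^{21}B^{-1/2}.
$$
It follows that $\iint|G_t|^2\lesssim\e^2B^{-1}\e^9=\e^2/\s$.

Since $|f'|\le5\s$, the derivatives along the ramp satisfy $dS/dx_1=1+O(\s^2)$ and
$|dA/dx_1|\lesssim\e^{-9}B^{-1/2}$. Estimating the two terms of $G$ separately, we get
$$\iint|\pa_+G|^2\lesssim(\s^2+\lambda^{-1}\e^{-9})^2B^{-1}\e^9\lesssim\s^3 .$$
As $\pa_-G=2G_t-\pa_+G$, we also have $\iint|\pa_-G|^2\lesssim\e^2/\s$.

Let $\phi$ solve $\Box\phi=0$ in $\Omega$, with $\phi=\Phi_3$ on $\pa\Omega$ and zero
Cauchy data at $t_2$. By finite speed of propagation, $\phi$ is supported within a
distance $\lesssim\e^9$ of $P_k$ until $G$ is switched off. After that its energy is
constant. Lemma \ref{trace} with $\vartheta=\s/\e$ gives
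$$E(\phi)\lesssim\vartheta^{-3}\s^3+\vartheta\e^2/\s=\e^3+\e .$$

\noindent{\bf Step 5. Exact solutions for all times.} Let $\varphi_k$ be the Dirichlet
wave with the Cauchy data of $\re\Phi_1$ at $t=0$. The functions $\Phi_1$, $\Phi_2$ and
$\Phi_3-\phi$ vanish on $\pa\Omega$. Their errors are $o(1)$ in $L^1_tL^2_x$, and they
match at $t_1$ and $t_2$ up to $o(1)$ in energy. By the energy inequality and Step 4,
$\varphi_k$ differs from $\re\Phi_1$, $\re\Phi_2$, $\re\Phi_3$ by $o(1)$ in energy,
uniformly on the respective intervals.

The supports of these functions shrink to $\gamma(t)$, uniformly in $t$. Indeed, their
central ray is $\gamma$ up to $P_k$. It then spends a time $O(\ell_k)$ near the origin,
and after $R_{k-1}^+$ it is parallel to $\gamma$, at distance $O(\s\ell_k)$. In
particular $S_1\to T_*$.

Put $T_k=S_1-\pi/(4\lambda)$ and $\rho=S_1-S$. This shift of time cancels the factor
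$e^{-i\pi/4}$, so that
$$
\re\Phi_3(T_k)=\pm\frac{A\cos\lambda\rho}{\lambda\s^{1/2}}
\Big[\beta\Big(\frac\rho\s-\frac{\pi}{4\lambda\s}\Big)
-\beta\Big(\frac\rho\s+\frac{\pi}{4\lambda\s}\Big)\Big].
$$
Since $\lambda\s\to\infty$, we obtain $\|\nabla\varphi_k(T_k)\|_{L^2}=o(1)$. The wave
$\varphi_k(T_k+t)+\varphi_k(T_k-t)$ has Cauchy data $(2\varphi_k(T_k),0)$, so its energy
is $o(1)$. Moreover $\varphi_k$ is odd in $t$, because $\varphi_k(0)=0$. Therefore
$\varphi_k(t+2T_k)-\varphi_k(t)$ has energy $o(1)$. As $\gamma$ is even and
$2T_*$-periodic, the concentration extends from $[0,T_k]$ to every bounded time
interval. It remains to normalize the energy, which has a positive limit by Step 1.
\end{proof}

\section{Proofs of the main results and application to optimal control}

\begin{proof}[Proof of Theorem \ref{t1}]
For $n=2$ this is Propositions \ref{p1} and \ref{p2}. For $n\ge3$, let $\varrho$ be a
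smooth defining function of the planar domain $\Omega$. Let $\mu$ be smooth, with
$\mu=0$ on $[0,1]$, $\mu'>0$ on $(1,\infty)$ and $\mu\to\infty$ at infinity. Then
$$\widetilde\Omega=\{(x,x')\in\R^2\times\R^{n-2}\mid\varrho(x)+\mu(|x'|)<0\}$$
is a bounded $C^\infty$ domain. It agrees with $\Omega\times\R^{n-2}$ for $|x'|\le1$.
We use the ray $(\gamma,0)$ and assume that $\delta_0\le\ell_N$.

Suppose that a billiard trajectory of length at least $200\ell_N$ misses
$\omega_{\delta_0}$. Its endpoints and vertices satisfy $|x'|\le\delta_0$. So $\dot x'$
is constant and $|\dot x'|\le\frac12$. Its planar projection, reparametrized,
contradicts Proposition \ref{p1}. This proves {\bf(1)}.

The planar waves satisfy $\sup_{|t|\le T}\|\varphi_k(t)\|_{L^2}\to0$ for each $T$. Indeed,
they are bounded in $H_0^1$, and along a convergent sequence of times any weak limit
has its gradient supported at a point. By a diagonal argument there are real
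$\chi_k\in C_0^\infty(\R^{n-2})$, with $\|\chi_k\|_{L^2}=1$ and supports shrinking to
$0$, such that $\|\chi_k\|_{H^2}\sup_{|t|\le T}\|\varphi_k(t)\|_{L^2}\to0$ for each $T$.
The product $\varphi_k\chi_k$ vanishes on $\pa\widetilde\Omega$, has energy $1+o(1)$, and
satisfies $\Box(\varphi_k\chi_k)=-\varphi_k\Delta\chi_k$. By the energy inequality, the
normalized exact solutions with the same Cauchy data satisfy {\bf(2)}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
(1) The functions $\pa_t\varphi_k$ are Dirichlet waves. Their data
$(\pa_t\varphi_k,\Delta\varphi_k)(T)$ have norm one in $L^2\times H^{-1}$. By Theorem
\ref{t1}(2), these data tend weakly to $0$, and $\pa_t\varphi_k\to0$ in
$L^2(\omega\times(0,T))$. Let $\phi_k$ be the Dirichlet solution of
$\Box\phi_k+a\phi_k=0$ with the same data at $T$. Then $\phi_k-\pa_t\varphi_k$ has zero
data at $T$ and source $-a\phi_k$, which tends weakly to $0$ in $L^2(Q)$. So this
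difference tends to $0$ weakly in $H^1(Q)$, hence strongly in $L^2(Q)$. For every
compact $K$, the right side of \eqref{garding} thus tends to $0$ along $\phi_k$, while
the left side equals $1$. Lemma \ref{gar} gives the assertion.

(2) For large $T$, Holmgren's theorem shows that a Dirichlet wave vanishing in
$\omega\times(0,T)$ is zero (\cite[Chapter I, Section 8]{L}). So $\mathbb L$ has dense
range, and by (1) this range is not closed. By the closed range theorem, the range of
$\mathbb L^*$ is not closed either. It consists of the functions $\chi_\omega\psi$, where
$\psi$ is a Dirichlet wave with data in $L^2\times H^{-1}$. Choose $\bar u$ in the
closure of this range but not in the range. Then $\bar u\perp\ker\mathbb L$, so $\bar u$
is the control of minimal norm for the target $\mathbb L\bar u$. If
$\psi^0\bar u+\chi_\omega\psi=0$, the choice of $\bar u$ forces $\psi^0=0$. Holmgren's
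theorem then gives $\psi=0$.
\end{proof}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{conic}]
All expansions below are uniform for complex $|s|\le\frac34$ and bounded complex $v$.

\smallskip\noindent{\bf Step 1.} In the variables $x=P_j+(r_js,\s_jr_jv)$, the point
$F_j$ is $(1,-8+o(1))$. Hence
$$|x-F_j|=r_j(1-s)+\tfrac12\s_j^2r_j\Big[\frac{(v+8)^2}{1-s}+o(1)\Big].$$
The line $xF_{j+1}$ has slope $o(\s_j)$, so
$|x-F_{j+1}|=|P_j-F_{j+1}|-r_js+o(\s_j^2r_j)$. The equation of $H_j$ is therefore
$(v+8)^2/(1-s)=64+o(1)$. In the variables $x=P_j+(\ell_js,\s_j\ell_jv)$, the point
$P_{j-1}$ is $(-1,8)+o(1)$, and
$$
|x-P_{j-1}|-e_j\cdot(x-P_{j-1})
=\tfrac12\s_j^2\ell_j\Big[\frac{(v-12-4s)^2}{1+s}+o(1)\Big].
$$
So the equation of $\Pi_j$ is $(v-12-4s)^2/(1+s)=144+o(1)$. The error terms are
holomorphic, and the limit equations have simple roots in $v$. The implicit function
theorem gives {\bf(1)}.

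\smallskip\noindent{\bf Step 2.} In the first set of variables, the line with
coordinates $(U,V)$ tends to $v=-8s+V+U(1-s)$. With $\rho=\sqrt{1-s}$, the limit line
meets the limit hyperbola where
$$(8+U)\rho^2-8\rho+V=0 .$$
For small $(U,V)$ this equation has a simple root near $1$. The slope of the mirror
there is $-4/\rho$. In the limit, the reflected slope is twice the slope of the mirror
minus the incident slope, that is, $8+U-8/\rho=-V/\rho^2$.

Let $Y'$ and $L'$ be the heights of the reflected line above $P_j$ and $F_{j+1}$. The
abscissas of these two points differ by $(\frac12+o(1))\ell_j$. Thus
$\alpha_j=Y'/(\s_jr_j)$ and $L'/(\s_j\ell_j)$ are holomorphic on a fixed bidisc and
converge uniformly. The first limit equals $-8U/(8+U)$ for $V=0$, and the second limit
is $-V/(2\rho^2)$. By the focal property, $L'=0$ whenever $V=0$. So
$L'=\s_j\ell_jV\mu_j$, where $\mu_j$ is holomorphic and tends to $-1/(2\rho^2)$. After
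shrinking the bidisc we obtain {\bf(2)}, with
$\kappa_j=\s_jr_j/(\s_{j+1}\ell_{j+1})$ and $\Lambda_j=\s_j\ell_j/(\s_{j+1}r_{j+1})$.

\smallskip\noindent{\bf Step 3.} The line $\mathcal T_{j-1}(U,\s_jW/\s_{j-1})$ has
$Y=o(\s_j\ell_j)$ and $L=2\s_j\ell_jW\mu_{j-1}$. In the second set of variables it tends
to $v=-8s-(1+U/8)^2W(1+s)$. For $(U,W)$ in a fixed small bidisc it therefore meets
$\Pi_j$ at $z=\ell_js_j(U,W)$, where the $s_j$ are holomorphic and converge uniformly.
Moreover $s_j(0,0)=0$ and $\pa_Ws_j(0,0)\to-\frac16$. Define $\zeta_j$ by
$$\zeta_j\big(\ell_js_j(0,W)\big)=\ell_j\,\pa_Ws_j(0,0)\,W .$$
By the inverse function theorem, $\zeta_j$ is defined for $|z|<c\ell_j$ and has the
stated normalization and bound. Shrinking the bidisc once more gives {\bf(3)}.
\end{proof}

\end{document}
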